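\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
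\DeclareMathOperator{\CLOS}{CLOS}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\Bin}{Bin}

\title{A Characterization of Deterministic Proper\\Positive-Only Learning on Every Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive-only learner sees examples from the positive region of a target concept and is charged for errors of both kinds. Ben-David, Mansouri, and Mehrotra recently proved that the existence of a deterministic proper learner in this model can be independent of ZFC. They also showed that three combinatorial conditions characterize learnability on domains of cardinality below $\aleph_\omega$ and fail to do so from $\beth_\omega$ onward. We give a characterization, in ZFC, that holds on every domain: a class is learnable exactly when it satisfies the three conditions and has a \emph{separation scheme}, a compression-like map on sets of one fixed finite size. We deduce that the three conditions alone suffice below $\beth_\omega$, so this cardinal is the exact threshold without any continuum hypothesis. In particular, the class used in the independence theorem is learnable if and only if $\aleph_\omega$ is not a strong limit cardinal. Finally, for learnable classes of VC dimension $d$ on domains of cardinality $\beth_k$, we show that the worst-case sample complexity has order $d^2/(\eps^3\delta^2)+k$, up to a logarithmic factor on the second term. The previous upper bound was exponential in $d$.
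\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

Many data sets record only the instances in which something happened. Positive-only learning, which goes back to Natarajan \cite{Nat87}, is the version of PAC learning \cite{Val84} that models such data. A class $\cH$ of subsets of a domain $\cX$ is known, while a target $\ell\in\cH$ and a distribution $\cD$ on $\cX$ are not. The learner receives an unordered sample from $\cD_+=\cD(\,\cdot\mid\ell)$, and its error is measured under $\cD$.

\begin{problem}[Proper positive-only PAC learning]\label{prob}
Find a learner that, for all $\eps,\delta\in(0,1)$, returns with probability at least $1-\delta$ a hypothesis $h\in\cH$ with $\cD(h\triangle\ell)\le\eps$, once the sample size exceeds a bound depending only on $\cH$, $\eps$, and $\delta$.
\end{problem}

A set $S$ is \emph{realizable} if its \emph{version space} $\cH_S=\{h\in\cH:S\subseteq h\}$ is nonempty. Its \emph{closure} is then $\CLOS(S)=\bigcap_{h\in\cH_S}h$. Returning the closure of the sample would cause no false positives, but the closure may lie outside $\cH$. Earlier work addresses this difficulty through the following conditions.

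\begin{definition}[The three conditions \cite{BMMZ26,BMM26}]\label{def:three}
\leavevmode
\begin{enumerate}
\item \emph{Finite VC dimension:} $\VCdim(\cH)<\infty$.
\item \emph{Uniform exterior separability} (UES): for each $\eta>0$ there is $M$ such that, for every finite nonempty realizable $S$, some list $h_1,\dots,h_M\in\cH_S$, with repetitions allowed, covers each point outside $\CLOS(S)$ at most $\eta M$ times.
\item \emph{Proper singleton closures:} $\CLOS(\{x\})\in\cH$ whenever $\{x\}$ is realizable.
\end{enumerate}
\end{definition}

Ben-David, Mansouri, Mehrotra, and Zampetakis \cite{BMMZ26} proved that (i) and (ii) characterize learnability by randomized learners, and that deterministic learners need (iii) as well. Ben-David, Mansouri, and Mehrotra \cite{BMM26} then found a class $\cH_\star$ that satisfies all three conditions and whose deterministic learnability is independent of ZFC. They proved that the conditions are sufficient when $|\cX|<\aleph_\omega$ and insufficient when $|\cX|\ge\beth_\omega$. These cardinals agree under the generalized continuum hypothesis (GCH), but in ZFC even the real line may lie between them. Their paper leaves open this gap, the optimal sample complexity, and the following question.

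\begin{quote}\centering
\emph{Which classes are deterministically learnable when the domain is arbitrary?}
\end{quote}

\subsection{Our Contributions}

We answer this question, close the gap, and determine the worst-case sample complexity up to a logarithmic factor in an additive term. We use the model of \cite{BMM26}: distributions have countable support, and a deterministic learner is any function from finite multisets to $\cH$.

The characterization needs one new condition. Fix any linear order on $\cX$, and write $[A]^K$ for the family of $K$-element subsets of $A$.

\begin{definition}[Separation scheme]\label{def:scheme}
A \emph{separation scheme} for $\cH$ consists of integers $K,N\ge1$ and a map $g:[\cX]^K\to\cH$ such that every realizable set $U$ of size $N$ has a \emph{witness}. A witness is a point $x\in U$ together with sets $T_1,\dots,T_m\in[U\setminus\{x\}]^K$, $m\ge1$, that all have the same number of points below $x$ and satisfy
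\[
 x\in g(T_1)\cap\dots\cap g(T_m)\subseteq\CLOS(U).
\]
\end{definition}

Thus the hypotheses $g(T_j)$ all predict a held-out point of $U$ correctly, and they have no common point that might be negative.

\begin{informal}[Characterization on Every Domain; see Theorem~\ref{thm:char}]
A class is deterministically learnable if and only if it satisfies the three conditions and has a separation scheme.
\end{informal}

Definition~\ref{def:scheme} involves no distributions or accuracy parameters, and it concerns sets of just two finite sizes. In this respect it resembles the monotone compression schemes that characterize the EMX problem \cite{BHMSY19}. It does quantify over a function $g$, whose existence can depend on the axioms. Some such feature is unavoidable: if ZFC is consistent, no property quantifying only over points and hypotheses characterizes deterministic learnability \cite[Theorem~3.2]{BMM26}.

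\paragraph{The exact threshold.}
Schemes are easier to construct than learners. A short construction gives the following result.

\begin{informal}[The Threshold Is $\beth_\omega$; see Theorem~\ref{thm:threshold}]
In ZFC, the three conditions characterize deterministic learnability of all classes over $\cX$ if and only if $|\cX|<\beth_\omega$.
\end{informal}

This covers Euclidean spaces and every set obtained from them by finitely many power sets. In fact, only the closures of finite sets need to be small. We also obtain an exact form of the independence theorem: $\cH_\star$ is deterministically learnable if and only if $\aleph_\omega<\beth_\omega$ (Corollary~\ref{cor:star}).

\paragraph{The cost of determinism.}
For VC dimension $d$ and $|\cX|\le\aleph_k$, the learner of \cite{BMM26} uses $O(2^{3d}(k+2)^6/(\eps\delta)^3)$ samples. We improve this bound under the weaker assumption $|\cX|\le\beth_k$, and prove a nearly matching lower bound.

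\begin{informal}[Sample Complexity; see Theorem~\ref{thm:rate}]
For given $\eps,\delta$, the worst-case sample complexity of deterministically learnable classes of VC dimension $d$ on a domain of cardinality $\beth_k$ is
\[
 \Omega\Big(\frac{d^2}{\eps^3\delta^2}+k\Big)\qquad\text{and}\qquad
 O\Big(\frac{d^2}{\eps^3\delta^2}+k\log\frac{2d}{\eps\delta}\Big).
\]
\end{informal}

On countably infinite and Euclidean domains the answer is therefore $\Theta(d^2/(\eps^3\delta^2))$. For comparison, randomized learners need only $\widetilde O((d+\log(1/\delta))/\eps)$ samples \cite{BMMZ26}.

\subsection{Technical Overview}

\paragraph{Messages and indices.}
A deterministic learner must take its randomness from the sample. As in \cite{BMM26}, we group samples by a \emph{message} and apply their selection lemma within each group. Their groups are finite, which is the source of the restriction to $\aleph_\omega$. We allow infinite groups, and assign to each sample an \emph{index} that takes finitely many values within its group. The selection lemma ensures that only a few indices per group cause a false positive at any given point. It therefore suffices that the index be hard to guess from the message.

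\paragraph{From a scheme to a learner.}
Color tuples of domain points with finitely many colors, sort the sample, and record the color found at each tuple of positions. We prove that any such pattern that is nonconstant away from the two ends has small probability, whatever the distribution (Lemma~\ref{lem:pattern}). A nonconstant pattern can therefore serve as an index. Otherwise the middle of the sample is homogeneous, and we use the scheme. We apply $g$ to points near the two ends, and homogeneity forces the output to contain all observations between them. Sliding the chosen positions barely changes the law of the output, while finite VC dimension allows only a few of the resulting hypotheses to share a negative point.

\paragraph{From a learner to a scheme.}
We take $g$ to be the learner at one sample size. If a large set has no witness, Ramsey's theorem yields points outside its closure whose membership in $g(T)$ depends only on how many points of $T$ lie below a cut. A shattering argument shows that at most $d+1$ of these points are needed to catch a constant fraction of the outputs. One of them defeats the learner.

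\paragraph{Domains below $\beth_\omega$.}
Erd\H os and Hajnal \cite{EH68} showed that the $(k+1)$-tuples from a set of cardinality $\beth_k$ have a countable coloring in which a tuple and its shift get different colors. We use the closure and the largest observed color as the message, and the pattern of colors as the index. This gives a separation scheme. For the sharp rate, we analyze such colors directly on samples with few repetitions, and use multiplicities on the other samples. The exponential dependence on $d$ disappears because UES bounds the dual VC dimension by $d+1$.

\section{Preliminaries}

In this section, we fix the model and notation. Further tools appear in Appendix~\ref{app:prelim}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. For a multiset $S$, $\supp(S)$ is its set of distinct points and $N_x(S)$ is the multiplicity of $x$. The version space and closure of $S$ are those of $\supp(S)$. A hypothesis \emph{omits} an observation if it does not contain it; omissions are counted with multiplicity. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

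\subsection{Positive-only learning}

A deterministic proper learner $\cA$ maps finite multisets over $\cX$ to $\cH$. It \emph{succeeds at $(n,\eps,\delta)$} if
\[
 \Pr_{S\sim\cD_+^n}[\cD(\cA(S)\triangle\ell)>\eps]\le\delta
\]
for every $\ell\in\cH$ and every countably supported $\cD$ with $\cD(\ell)>0$. Countable support makes this probability well defined for every $\cA$. The learner is \emph{PAC} if, for all $\eps,\delta\in(0,1)$, it succeeds at $(n,\eps,\delta)$ for all large $n$. A class with such a learner is \emph{deterministically learnable}. We let $m^*_\cH(\eps,\delta)$ be the least $m\ge1$ such that some deterministic proper PAC learner succeeds at $(n,\eps,\delta)$ for all $n\ge m$. The minimizing learner may depend on $\eps$ and $\delta$.

For an infinite set $A$ and distinct points $b_1,b_2,\ldots\notin A$, the \emph{marker class} $\mathcal M_A$ of \cite{BMM26} consists of the sets $A\cup\{b_j\}$ and all singletons of $A\cup\{b_1,b_2,\dots\}$. The class $\cH_\star$ is the marker class with $|A|=\aleph_\omega$. We use three known results.

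\begin{theorem}[Known results]\label{thm:known}
\leavevmode
\begin{enumerate}
\item Every deterministically learnable class satisfies the three conditions \textup{(\cite[Theorem~4 and Proposition~18]{BMMZ26}; see \cite[Section~1.1]{BMM26})}.
\item The class $\mathcal M_A$ has VC dimension two and satisfies the three conditions. It is not deterministically learnable if $|A|\ge\beth_\omega$ \textup{\cite[Lemma~C.1 and Theorem~3.3(ii)]{BMM26}}.
\item Let $\cH$ have UES and finite VC dimension, and let $d^\star$ be its dual VC dimension. For any version spaces $V_1,\dots,V_m$ of finite nonempty realizable sets, with repetitions allowed, there are $h_i\in V_i$ such that each point lies in $h_i\setminus\bigcap V_i$ for at most $d^\star+1$ indices $i$ \textup{\cite[Lemma~E.1]{BMM26}}.
\end{enumerate}
\end{theorem}

\subsection{Set-theoretic background}

The beth numbers are $\beth_0=\aleph_0$, $\beth_{k+1}=2^{\beth_k}$, and $\beth_\omega=\sup_k\beth_k$. One always has $\aleph_\omega\le\beth_\omega$. Equality holds exactly when $\aleph_\omega$ is a \emph{strong limit}, that is, when $2^{\aleph_k}<\aleph_\omega$ for all finite $k$. A set is \emph{homogeneous} for a coloring of $n$-element sets if all its $n$-element subsets have one color. The Erd\H os--Rado theorem \cite{ER56} implies that, if $|A|>\beth_{n-1}$, every countable coloring of $[A]^n$ has an infinite homogeneous set. See \cite{Jech} for background.

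\section{Formal Statements of Our Results}

In this section, we state our results, all of which are theorems of ZFC. The first is proved in Appendix~\ref{app:char}.

\begin{theorem}[Characterization on Every Domain]\label{thm:char}
Let $\cH$ be a nonempty class over an arbitrary domain $\cX$, and fix any linear order on $\cX$. Then $\cH$ is deterministically learnable if and only if it satisfies the three conditions and has a separation scheme.
\end{theorem}

In particular, under the three conditions, the existence of a scheme does not depend on the order. The proof also gives a boosting statement. Under the three conditions, $\cH$ is deterministically learnable as soon as some deterministic proper learner succeeds at $(n,\frac14,\frac1{10(d+1)})$ for a single $n\ge1$, where $d=\VCdim(\cH)$.

The next result identifies cases in which a scheme exists automatically. Its proof, and that of the corollary, appear in Appendix~\ref{app:threshold}.

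\begin{theorem}[The Threshold Is $\beth_\omega$]\label{thm:threshold}
A class $\cH$ satisfying the three conditions is deterministically learnable in each of the following cases.
\begin{enumerate}
\item There is a finite $k$ such that $|\CLOS(S)|\le\beth_k$ for every finite nonempty realizable $S$.
\item $\VCdim(\cH)\le1$.
\end{enumerate}
Consequently, the three conditions characterize deterministic learnability of all classes over $\cX$ if and only if $|\cX|<\beth_\omega$.
\end{theorem}

\begin{corollary}[Exact Form of the Independence Theorem]\label{cor:star}
The class $\mathcal M_A$ is deterministically learnable if and only if $|A|<\beth_\omega$. Hence $\cH_\star$ is deterministically learnable if and only if $\aleph_\omega$ is not a strong limit. If ZFC is consistent, this statement is independent even of ZFC together with the continuum hypothesis.
\end{corollary}

Forcing does not change whether a fixed class satisfies the three conditions, since they quantify only over points, hypotheses, and integers. By Theorem~\ref{thm:threshold}(ii), it cannot change the learnability of a fixed class of VC dimension one. The dimension of $\cH_\star$ is thus the least possible for the forcing argument of \cite{BMM26}.

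Our last result is proved in Appendix~\ref{app:rate}.

\begin{theorem}[Sample Complexity]\label{thm:rate}
Let $k\ge0$ be an integer.
\begin{enumerate}
\item If $|\cX|\le\beth_k$ and $\cH$ satisfies the three conditions with $\VCdim(\cH)\le d$, $d\ge1$, then
\[
 m^*_\cH(\eps,\delta)=O\Big(\frac{d^2}{\eps^3\delta^2}+k\log\frac{2d}{\eps\delta}\Big).
\]
A single learner, independent of $\eps$ and $\delta$, achieves this bound with $\delta^3$ in place of $\delta^2$.
\item For every $d\ge2$, there is a class of VC dimension at most $d$ on a domain of cardinality $\beth_k$ that satisfies the three conditions and, for all $\eps,\delta\le1/8$,
\[
 m^*_\cH(\eps,\delta)\ge\max\Big\{\frac{d^2}{2^{14}\eps^3\delta^2},\,k+1\Big\}.
\]
\end{enumerate}
\end{theorem}

\section{Conclusion}

Separation schemes account for the whole difference between the three conditions and deterministic learnability. Under those conditions, schemes always exist below $\beth_\omega$, and there the domain contributes only an additive term to the sample complexity.

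Some questions remain. Is the logarithm multiplying $k$ in Theorem~\ref{thm:rate} necessary? Our learners rely on the axiom of choice and are analyzed for countably supported distributions. For which Borel classes can they be made measurable, so that the guarantees extend to all Borel distributions?

\section*{AI Disclosure}

The results and text of this paper were produced by an AI system. The proofs have not been independently refereed.

\appendix
\clearpage

\section{Extended Preliminaries}\label{app:prelim}

In this section, we collect the tools shared by our proofs. Throughout, $\cH$ has UES and VC dimension at most $d$, and we put
\[
 r=d+2.
\]

\paragraph{Spanning sets and the dual class.}
A \emph{spanning set} of a realizable set is a nonempty subset with the same closure, and hence the same version space.

\begin{lemma}\label{lem:span}
Every finite nonempty realizable set has a spanning set of size at most $d+1$. Moreover, for any $h_1,\dots,h_r\in\cH$, some vector in $\{0,1\}^r$ differs from $(\1\{y\in h_a\})_{a\in[r]}$ for every $y\in\cX$. In particular, $d^\star+1\le r$.
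\end{lemma}

\begin{proof}
Call a finite set $Y$ independent if, for each $y\in Y$, some hypothesis has trace $Y\setminus\{y\}$ on $Y$. We claim that then $|Y|\le d+1$. Fix $y_0\in Y$ and let $Z\subsetneq Y\setminus\{y_0\}$. The set $Z\cup\{y_0\}$ is realizable, and its closure contains no other point of $Y$. By UES with $\eta<1/|Y|$, some hypothesis has trace exactly $Z\cup\{y_0\}$ on $Y$. Some hypothesis also contains all of $Y\setminus\{y_0\}$. Thus $Y\setminus\{y_0\}$ is shattered, which proves the claim.

A minimal spanning set with at least two points is independent, giving the first assertion. If all vectors in $\{0,1\}^r$ occurred, points realizing the vectors with exactly one zero would form an independent set of size $d+2$.
\end{proof}

\paragraph{Encodings.}
Let $\cF$ be a family of realizable samples of size $n$. An \emph{encoding} assigns to each $S\in\cF$ a message $\mu(S)$ and an index $\iota(S)$, subject to two requirements. First, each message occurs with only finitely many indices. Second, each message $\mu$ determines the version space $V_\mu$ of some finite nonempty realizable set, and $\cH_S\subseteq V_{\mu(S)}$ for all $S\in\cF$. The \emph{guessing probability} of the encoding under $\cD_+$ is
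\[
 \sup_z\Pr_{S\sim\cD_+^n}[S\in\cF\text{ and }\iota(S)=z(\mu(S))],
\]
where $z$ ranges over functions from messages to indices.

\begin{lemma}\label{lem:table}
For every encoding there are hypotheses $h(S)\in V_{\mu(S)}$, depending only on $\mu(S)$ and $\iota(S)$, with the following properties.
\begin{enumerate}
\item For each message $\mu$ and each $y\notin\bigcap V_\mu$, at most $r$ indices give a hypothesis containing $y$.
\item For every $\ell$, $\cD$, and $y\notin\ell$, the probability that $S\in\cF$ and $y\in h(S)$ is at most $r$ times the guessing probability.
\end{enumerate}
\end{lemma}

\begin{proof}
For each message, apply Theorem~\ref{thm:known}(iii) to one copy of $V_\mu$ per index. With Lemma~\ref{lem:span}, this gives (i). A positive sample has $\ell\in\cH_S\subseteq V_{\mu(S)}$, so $y\notin\bigcap V_{\mu(S)}$. The indices causing a false positive at $y$ are therefore covered by $r$ functions of the message.
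\end{proof}

\paragraph{From pointwise bounds to learning.}
Both of our learners are analyzed through the next lemma.

\begin{lemma}\label{lem:pac}
There is an absolute constant $C_0$ for which the following holds. Let $n\ge C_0(d+\log(2/\delta))/\eps^2$. Suppose that a proper learner $\cA$ omits at most $\eps n/4$ observations of each realizable sample of size $n$, and that $\Pr[y\in\cA(S)]\le\eps\delta/4$ for all $\ell$, $\cD$, and $y\notin\ell$. Then $\cA$ succeeds at $(n,\eps,\delta)$.
\end{lemma}

\begin{proof}
By uniform convergence \cite[Theorem~6.8]{SB14}, with probability at least $1-\delta/2$ every hypothesis has empirical mass within $\eps/4$ of its $\cD_+$-mass. In that event, $\cD(\ell\setminus\cA(S))\le\eps/2$. Also $\E\,\cD(\cA(S)\setminus\ell)\le\eps\delta/4$, so this mass exceeds $\eps/2$ with probability at most $\delta/2$.
\end{proof}

\paragraph{Sorted samples.}
We identify a sample with its sorted sequence $x_1\le\dots\le x_n$, and write $x_I$ for the subsequence at positions $I\subseteq[n]$. Assign to each atom $x$ of $\cD_+$ the open interval from $\cD_+(\{x':x'<x\})$ to $\cD_+(\{x':x'\le x\})$. These intervals are disjoint and have total length one. We may thus generate the sorted sample from the order statistics $u_1<\dots<u_n$ of $n$ independent uniform points of $(0,1)$, letting $x_i$ be the atom whose interval contains $u_i$.

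\begin{lemma}\label{lem:order}
\leavevmode
\begin{enumerate}
\item Let $B_1,\dots,B_q$ be disjoint intervals of $[n]$, no two adjacent. Given the $u_i$ outside these intervals, $x_{B_1},\dots,x_{B_q}$ are independent sorted i.i.d.\ samples, each from a countably supported distribution.
\item There is a nonincreasing function $\tau$ with $\tau(m)\to0$ such that, if an interval $I\subseteq[n]$ leaves at least $m\ge1$ positions on each side, then the laws of $x_I$ and $x_{I+1}$ are within total variation distance $\tau(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the other order statistics, each $u_{B_j}$ is a sorted uniform sample from the interval between its neighbors, independently over $j$. This proves (i).

For (ii), let $I$ leave $a$ positions on the left and $b$ on the right. At an increasing vector with first entry $v$ and last entry $v'$, the density of $u_I$ is $\frac{n!}{a!\,b!}v^a(1-v')^b$. The density of $u_{I+1}$ divided by this one is $R=bv/((a+1)(1-v'))$. Write uniform spacings as normalized independent exponential variables of mean one. Under the law of $u_I$, the ratio $R$ is then an average of $a+1$ exponentials divided by $1/b$ times a sum of $b+1$ exponentials. So $R\to1$ in probability as $\min\{a,b\}\to\infty$, and the distance $\E(1-R)_+$ tends to zero. Passing from $u$ to $x$ cannot increase the distance.
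\end{proof}

\paragraph{Shift colorings.}
The next lemma is the coloring of Erd\H os and Hajnal \cite{EH68}, in a form that allows repeated entries. Its inductive step is also the color reduction of Cole and Vishkin \cite{CV86}.

\begin{lemma}\label{lem:shift}
If $k\ge1$ and $|Y|\le\beth_k$, there is $c:Y^{k+1}\to\{0,1,2,\dots\}$ that vanishes exactly on constant tuples and satisfies
\begin{equation}\label{eq:shift}
 c(y_0,\dots,y_k)\ne c(y_1,\dots,y_{k+1})\qquad\text{unless }y_0=\dots=y_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
We first obtain \eqref{eq:shift} with positive colors, by induction on $k\ge0$. For $k=0$, take an injection. For $k\ge1$, regard $Y$ as a subset of $\{0,1\}^Z$ with $|Z|=\beth_{k-1}$. Put $f(y,y)=\bot$. For $y\ne y'$, put $f(y,y')=(z,y(z))$, where $z$ is a coordinate at which they differ. Then $f(y,y')=f(y',y'')$ only if $y=y'=y''$. The range of $f$ has cardinality at most $\beth_{k-1}$, so induction gives a coloring $c'$ of its $k$-tuples. The coloring $c(y_0,\dots,y_k)=c'(f(y_0,y_1),\dots,f(y_{k-1},y_k))$ satisfies \eqref{eq:shift}.

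Now recolor all constant tuples by $0$. For $k\ge1$ the two tuples in \eqref{eq:shift} overlap, so both are constant only when $y_0=\dots=y_{k+1}$. Hence \eqref{eq:shift} is preserved.
\end{proof}

\section{Related Work}

In this section, we describe the origins of the methods we use.

\paragraph{Learning from positive examples.}
The closest work is \cite{BMM26}. From it we take the selection lemma, the grouping of samples by messages, and the Erd\H os--Rado argument, which gives the term $k+1$ in our lower bound. Using multiplicities as a source of randomness, with a singleton closure as the output on nearly constant samples, comes from \cite{BMMZ26,BMM26}. Small spanning sets are classical for intersection-closed classes \cite{HSW90}, and the independent sets in Lemma~\ref{lem:span} are closely related to the $1$-centered star sets of \cite{Han24}. Deleting observations without changing the closure is in the spirit of stable compression \cite{BHMZ20}.

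\paragraph{Randomness from unordered sets.}
Pudl\'ak and R\"odl \cite{PR19} used shift colorings to extract random bits from a uniformly random subset of an unknown small subset of a finite universe. Our use of these colorings rests on the same idea. In our setting the distribution is arbitrary, and the index must remain unpredictable given the closure of the sample. The guessing probability is the quantity behind average min-entropy \cite{DORS08}.

\paragraph{Ramsey arguments and VC dimension.}
Alon, Livni, Malliaris, and Moran \cite{ALMM19} used Ramsey's theorem to make the predictions of a learner depend only on ranks. Our two shattering arguments on homogeneous sets are finite variants of the model-theoretic principle that a formula of finite VC dimension alternates boundedly often along an indiscernible sequence \cite{Sim15}.

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

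In this section, we prove the characterization. By Theorem~\ref{thm:known}(i), it follows from the next two propositions.

\begin{proposition}\label{prop:nec}
Let $\VCdim(\cH)\le d$ and $K\ge1$. If a deterministic proper learner succeeds at $(K,\frac14,\frac1{10(d+1)})$, then $\cH$ has a separation scheme.
\end{proposition}

\begin{proposition}\label{prop:suf}
If $\cH$ satisfies the three conditions and has a separation scheme, then it is deterministically learnable.
\end{proposition}

The second proposition relies on an anticoncentration lemma. Let $\psi$ be a coloring of the multisets of size $a$ over $\cX$. The \emph{$\psi$-pattern} of a sorted sample of size $n$ is the function $I\mapsto\psi(x_I)$ on the $a$-element subsets of $[n]$. A function $P$ on these subsets is \emph{sensitive at $i$} if
\begin{equation}\label{eq:sensitive}
 P(I)\ne P\big((I\setminus\{i\})\cup\{i+1\}\big)\quad\text{for some $I$ with $i\in I$ and $i+1\notin I$}.
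\end{equation}
We say that $P$ is \emph{constant on} an interval $B$ if it takes at most one value on $[B]^a$. Any two members of $[B]^a$ are connected by moves of one element by one position inside $B$. So if $P$ is not constant on $B$, it is sensitive at some $i$ with $i,i+1\in B$.

\begin{lemma}[Sensitive patterns are unlikely]\label{lem:pattern}
For all $a\ge1$ and $\gamma\in(0,1)$, there is $L=L(a,\gamma)$ such that the following holds for every $\psi$, $\cD_+$, and $n$. If $P$ is sensitive at $i$ and $L\le i\le n-L$, then, given all $u_j$ with $j\notin[i-L+1,i+L]$, the $\psi$-pattern equals $P$ with probability at most $\gamma$.
\end{lemma}

Its proof appears in Appendix~\ref{app:pattern}.

\subsection{Proof of Proposition~\ref{prop:nec}}

Let $g$ be the restriction of the learner to $[\cX]^K$. Put $\delta=1/(10(d+1))$ and $M=4K^2$. We choose $M'\ge2M$ sufficiently large in terms of $K$, and then $N$ sufficiently large in terms of $K$ and $M'$. Suppose for a contradiction that a realizable set $U$ of size $N$ has no witness.

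\paragraph{Step 1 (Finding a homogeneous set).}
For $V\in[U]^{2M}$, let $V^-$ be its lower half. A point $y$ has \emph{profile} $P\subseteq\{0,\dots,K\}$ on $V$ if
\[
 y\in g(T)\iff|T\cap V^-|\in P\qquad\text{for all }T\in[V]^K.
\]
Color $V$ by the collection of profiles that points outside $\CLOS(U)$ have on $V$. Also color each set $Z=\{z_0<\dots<z_K\}\subseteq U$ by $\{i:z_i\in g(Z\setminus\{z_i\})\}$. The numbers of colors are bounded in terms of $K$. By the finite Ramsey theorem, some $F\subseteq U$ of size $2M'+1$ is homogeneous for both colorings. Let $\cP$ and $E$ be the respective common colors. For $T\in[F]^K$ and $x\in F\setminus T$, we then have
\begin{equation}\label{eq:rank}
 x\in g(T)\iff|\{z\in T:z<x\}|\in E.
\end{equation}

\paragraph{Step 2 (Covering $E$ by profiles).}
Let $i\in E$ and let $x$ be the median of $F$. Consider all $T\in[F\setminus\{x\}]^K$ with exactly $i$ points below $x$. By \eqref{eq:rank}, every such $g(T)$ contains $x$. Since $U$ has no witness, these hypotheses share a point $y\notin\CLOS(U)$.

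For each $j=0,\dots,K$ in turn, apply the finite product Ramsey theorem to the coloring $T\mapsto\1\{y\in g(T)\}$ of the sets with $j$ points below $x$ and $K-j$ points above it. For $M'$ large enough, this leaves $M$ points on each side of $x$ on which all $K+1$ colorings are constant. On these $2M$ points, $y$ has a profile, and that profile contains $i$. Hence $E\subseteq\bigcup\cP$.

\paragraph{Step 3 (Bounding the number of profiles needed).}
Let $W=\{w_1<\dots<w_M\}$ consist of consecutive points of $F$, with at least $M$ points of $F$ on each side. For $c\in[M]$, the $M$ points of $F$ ending at $w_c$ and the next $M$ points form a set of color $\cP$ containing $W$. So for every $P\in\cP$ there is $y_{c,P}\notin\CLOS(U)$ with
\begin{equation}\label{eq:profile}
 y_{c,P}\in g(T)\iff|T\cap\{w_1,\dots,w_c\}|\in P\qquad(T\in[W]^K).
\end{equation}

Call $j\in[K]$ a \emph{boundary} if some $P_j\in\cP$ contains exactly one of $j-1$ and $j$. Let $T$ contain one point from each pair $\{w_{2j-1},w_{2j}\}$, $j\in[K]$. For a boundary $j$, \eqref{eq:profile} shows that membership of $y_{2j-1,P_j}$ in $g(T)$ is determined by the choice from the $j$th pair, and changes with that choice. These points are therefore distinct and shattered, so there are at most $d$ boundaries. They split $\{0,\dots,K\}$ into at most $d+1$ intervals, and each member of $\cP$ is a union of such intervals. By Step~2, at most $d+1$ members of $\cP$ cover $E$.

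\paragraph{Step 4 (Forcing an error).}
A sample of size $K$ from $\Unif(W)$ has distinct points with probability at least $1-\binom K2/M\ge1/2$, and is then a uniform element $T$ of $[W]^K$. Apply the learner's guarantee to $\cD=\Unif(W)$ and any target containing $U$. It gives $|g(T)\cap W|\ge3M/4$ with probability at least $1-2\delta$ over $T$. By averaging, some $c\in[M]$ satisfies
\[
 \Pr_T[w_c\in g(T)\setminus T]\ge(1-2\delta)\Big(\frac34-\frac KM\Big)\ge\frac14.
\]
In this event $|T\cap\{w_1,\dots,w_c\}|\in E$, by \eqref{eq:rank}. Step~3 now gives a point $y=y_{c,P}$ with $\Pr_T[y\in g(T)]\ge1/(4(d+1))$.

Choose a target that contains $U$ and excludes $y$. Let $\cD$ put mass $1/2$ on $y$ and spread the rest uniformly over $W$. The learner has error at least $1/2$ with probability at least $1/(8(d+1))>\delta$, a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:suf}}

Let $(K,N,g)$ be a separation scheme, and fix $\alpha\in(0,1]$. For every sufficiently large $n$, we construct a proper rule on samples of size $n$ that omits at most $\alpha n$ observations of each realizable sample, and includes each negative point with probability at most $\alpha$. The required $n$ will not depend on $\ell$ or $\cD$. This suffices. Choose increasing thresholds $n_j$ for $\alpha=1/j$, and at size $n$ use the rule for the largest $j$ with $n_j\le n$. Lemma~\ref{lem:pac} shows that the resulting learner is PAC. Outputs that we do not specify are arbitrary members of $\cH$.

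\paragraph{Step 1 (Three colorings).}
We define three colorings, each with finitely many colors.
\begin{itemize}
\item $\psi_0$ records whether the two points of a multiset of size two are equal.
\item $\psi_1$ records, for a realizable $N$-element set $U$, the positions in $U$ of the point $x$ and of the sets $T_1,\dots,T_m$ of one fixed witness. We take the sets $T_j$ to be distinct.
\item $\psi_2$ colors sets of size $rK$. For each $i\in\{0,\dots,K\}$, split such a set in increasing order as $L_1<\dots<L_r<R_1<\dots<R_r$, with $|L_a|=i$ and $|R_a|=K-i$. Record a vector $v^i\in\{0,1\}^r$ that equals $(\1\{y\in g(L_a\cup R_a)\})_{a\in[r]}$ for no $y\in\cX$. It exists by Lemma~\ref{lem:span}.
\end{itemize}
The colorings $\psi_1$ and $\psi_2$ give a default color to all other multisets of the relevant size.

Put $\gamma=\alpha^2/(30r)$ and $Q=\lceil3r/\alpha\rceil$. Let $L$ be the largest of $L(2,\gamma)$, $L(N,\gamma)$, and $L(rK,\gamma)$. Put $t=\lfloor\alpha n/5\rfloor$ and $B=[t+1,n-t]$. Take $n$ large enough that
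\[
 t\ge L,\qquad t>QN,\qquad n/t\le10/\alpha,\qquad QN\,\tau(t-QN)\le\alpha/3.
\]

\paragraph{Step 2 (Samples with a nonconstant pattern).}
Suppose that one of the three patterns is not constant on $B$. Let $i$ be least such that $i,i+1\in B$ and one of the patterns is sensitive at $i$. Put $j=\lfloor i/t\rfloor$ and $G_j=[(j-1)t+1,(j+2)t]\cap[n]$. The message is $(j,x_{[n]\setminus G_j})$, with the version space of $x_{[n]\setminus G_j}$. The index is the triple of patterns, which has finitely many possible values. Output the hypothesis given by Lemma~\ref{lem:table}. It omits at most $3t$ observations.

To bound the guessing probability, fix $j$ and condition on the order statistics outside $G_j$. The guess for the message $(j,x_{[n]\setminus G_j})$ is now a fixed triple. It can be correct for a sample with this message only if one of its components is sensitive at some $i$ with $i,i+1\in B$ and $\lfloor i/t\rfloor=j$. For such $i$ we have $[i-L+1,i+L]\subseteq G_j$. After further conditioning, Lemma~\ref{lem:pattern} bounds the probability of a correct guess by $\gamma$. There are at most $n/t$ values of $j$. So this step includes a given negative point with probability at most $r\gamma n/t\le\alpha/3$.

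\paragraph{Step 3 (Homogeneous samples).}
Suppose that all three patterns are constant on $B$. Because of $\psi_0$, the sequence $x_B$ is constant or strictly increasing. If it is constant, output the closure of its single point. This hypothesis lies inside the target and omits at most $2t$ observations.

Otherwise, all $N$-element subsets of $x_B$ have their chosen witnesses in the same positions. Let $\rho$ be the position of the witness point, and define the possibly empty intervals
\[
 I^-=[2t+1,\,2t+\rho-1],\qquad I^+=[n-2t+1,\,n-2t+N-\rho].
\]
For $2t+N\le c\le n-2t$, the set at positions $I^-\cup\{c\}\cup I^+$ has witness point $x_c$. Its first witness set $T_1$ lies at positions in $I^-\cup I^+$ and does not depend on $c$. Output $g(T_1)$. This hypothesis contains every such $x_c$, so it omits at most $4t+N\le\alpha n$ observations.

\paragraph{Step 4 (Bounding false positives on homogeneous samples).}
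Fix $y\notin\ell$. For $j\in\{0,N,\dots,(Q-1)N\}$, let $E_j$ be the following event: the segment $x_{B+j}$ is strictly increasing and homogeneous for $\psi_1$ and $\psi_2$, and the hypothesis computed from it as in Step~3, with all positions shifted by $j$, contains $y$. A false positive at $y$ in Step~3 implies $E_0$.

We claim that fewer than $r$ of these events occur on any positive sample. Suppose that $E_{j_1},\dots,E_{j_r}$ occur, with $j_1<\dots<j_r$. All the intervals $B+j_a$ contain $[2t,n-t]$, so their $\psi_1$-colors agree. In particular, they give the same $I^-$ and $I^+$, and the same number $i$ of points of a witness set below the witness point. The intervals
\[
 I^-+j_1<\dots<I^-+j_r<\{3t\}<I^++j_1<\dots<I^++j_r
\]
are disjoint, occur in this order, and lie in $B+j_1$. Let $v^i$ be the vector recorded for $i$ in the common $\psi_2$-color of $x_{B+j_1}$.

For $a\in[r]$, let $U_a$ be the set at positions $(I^-+j_a)\cup\{3t\}\cup(I^++j_a)$. By $E_{j_a}$, its first witness set $T$ has $y\in g(T)$. Since $\CLOS(U_a)\subseteq\ell$, another of its witness sets has $y\notin g(T)$. We can thus choose a witness set $T^a$ of $U_a$ with $\1\{y\in g(T^a)\}=v^i_a$. It has $i$ points at positions in $I^-+j_a$ and $K-i$ points at positions in $I^++j_a$. When $T^1\cup\dots\cup T^r$ is split as in the definition of $\psi_2$, we therefore get $L_a\cup R_a=T^a$. So $y$ realizes $v^i$, a contradiction. This proves the claim.

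It follows that $\sum_j\Pr[E_j]\le r$. Each $E_j$ is the same property of the segment $x_{B+j}$, so Lemma~\ref{lem:order}(ii), applied $j$ times, gives $\Pr[E_0]\le\Pr[E_j]+QN\tau(t-QN)$. Averaging over $j$ yields $\Pr[E_0]\le r/Q+\alpha/3\le2\alpha/3$. Together with Step~2, the output contains $y$ with probability at most $\alpha$.\qed

\subsection{Proof of Lemma~\ref{lem:pattern}}\label{app:pattern}

We first treat patterns that are nonconstant on a short central interval.

\begin{claim}\label{clm:window}
For every even $w\ge2$ and $\gamma\in(0,1)$, there is an even $m>w$ with the following property. For any coloring of multisets of a fixed size and any countably supported distribution, a given pattern $P$ that is not constant on the central $w$ positions of $[m]$ occurs on a sorted sample of size $m$ with probability at most $\gamma$.
\end{claim}

\begin{proof}
We begin by showing that, on a sorted sample of size $w$, a given nonconstant pattern $P_0$ has probability at most $w/(w+1)$. Generate the sample by sorting $w+1$ draws and deleting a uniformly random position. Choose $i<w$ and $I$ satisfying \eqref{eq:sensitive} for $P_0$. The entries at positions $I$ after deleting position $i$ are exactly the entries at positions $(I\setminus\{i\})\cup\{i+1\}$ after deleting position $i+2$. So at least one of these two deletions does not produce $P_0$, which gives the bound.

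Call an interval of $w$ positions a \emph{window}, and call it \emph{irregular} for a pattern that is not constant on it. Choose $q$ with $(w/(w+1))^q\le\gamma$, and put $q'=q(w+1)$. If $P$ has at least $q'$ irregular windows, then $q$ of them have left endpoints congruent modulo $w+1$. These are disjoint and nonadjacent. By Lemma~\ref{lem:order}(i) and the first paragraph, $P$ has probability at most $\gamma$.

Suppose instead that $P$ has fewer than $q'$ irregular windows. Put $Q=\lceil2q'/\gamma\rceil$, and let $W_j$ be the central window shifted by $j$. For $0\le j<Q$, let $E_j$ be the event that, for the pattern of the sample, $W_j$ is irregular and fewer than $q'$ of the windows $W_{j-Q},\dots,W_{j+Q}$ are irregular. The occurrence of $P$ implies $E_0$. Fewer than $q'$ of the events $E_j$ can hold at once, and each is the same property of a shifted segment. Lemma~\ref{lem:order}(ii) gives
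\[
 \Pr[E_0]\le\frac{q'}Q+Q\,\tau\Big(\frac{m-w}2-2Q\Big).
\]
This is at most $\gamma$ once $m$ is large in terms of $w$ and $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
Put $L_0=1$, and let $2L_{s+1}$ be the number given by Claim~\ref{clm:window} for $w=2L_s$. Set $L=L_a$ and $J_s=[i-L_s+1,i+L_s]$. Take $I$ as in \eqref{eq:sensitive}. Since $I\setminus\{i\}$ has $a-1$ elements, $I$ misses one of the $a$ sets $J_{s+1}\setminus J_s$, $0\le s<a$. Fix such an $s$ and condition on all order statistics outside $J_{s+1}$.

By Lemma~\ref{lem:order}(i), $x_{J_{s+1}}$ is a sorted i.i.d.\ sample. Color a multiset of size $|I\cap J_s|$ by adding the fixed entries $x_{I\setminus J_{s+1}}$ and applying $\psi$. If the whole sample has pattern $P$, then $x_{J_{s+1}}$ has the pattern $I'\mapsto P(I'\cup(I\setminus J_{s+1}))$ for the new coloring. By \eqref{eq:sensitive}, this pattern is not constant on $J_s$. Claim~\ref{clm:window} bounds its probability by $\gamma$. Averaging over the order statistics in $J_a\setminus J_{s+1}$ completes the proof.
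\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

In this section, we construct a separation scheme in each of the two cases. Theorem~\ref{thm:char} then gives a learner.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For (i), we may assume $k\ge1$. Let $d=\VCdim(\cH)$, $r=d+2$, and
\[
 q=d+k+2,\qquad K=q+r(k+1),\qquad N=q+(q+1)\big(r(k+2)+1\big).
\]

\paragraph{Step 1 (Defining the map).}
For each closure $C$ of a finite nonempty realizable set, fix a coloring $c_C$ of $C^{k+1}$ from Lemma~\ref{lem:shift}. We apply it to $(k+1)$-element sets by listing them in increasing order. Encode a realizable $T\in[\cX]^K$ as follows. Its message consists of $C=\CLOS(T)$ and the largest value of $c_C$ on $[T]^{k+1}$, with version space $\cH_C=\cH_T$. Its index is its $c_C$-pattern. The message bounds all colors in the pattern, so it occurs with finitely many indices. Let $g(T)$ be the hypothesis given by Lemma~\ref{lem:table}. On unrealizable sets, $g$ is arbitrary.

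\paragraph{Step 2 (Finding a witness).}
Let $U$ be realizable of size $N$, and let $C=\CLOS(U)$. By Lemma~\ref{lem:span}, some $U_0\in[U]^q$ contains both a spanning set of $U$ and a $(k+1)$-element subset of $U$ of largest color. All $K$-element sets between $U_0$ and $U$ have the same message.

The points of $U_0$ split the rest of $U$ into at most $q+1$ runs, so some $r(k+2)+1$ consecutive points of $U$ avoid $U_0$. Let $x$ be the first of them, and divide the others into $r$ consecutive groups of size $k+2$. Form $T$ by adding to $U_0$, from each group, either its first $k+1$ points or its last $k+1$ points. The points taken from a given group always occupy the same positions in $T$. By \eqref{eq:shift}, the $2^r>r$ resulting sets have distinct indices.

Each of the hypotheses $g(T)$ contains $C$, and by Lemma~\ref{lem:table}(i) no point outside $C$ lies in all of them. Their intersection is therefore $C$, which contains $x$. The sets $T$ avoid $x$ and have the same points below it, so they form a witness. This proves (i).

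\paragraph{Step 3 (VC dimension one).}
For (ii), take $K=1$, $N=3$, and $g(\{y\})=\CLOS(\{y\})$ for realizable $y$. Let $U=\{y_1,y_2,y_3\}$ be realizable. Suppose that $g(\{y_j\})\cap U=\{y_j\}$ for each $j$. Then these three hypotheses, together with one containing $U$, shatter $\{y_1,y_2\}$, which is impossible. So there are distinct $x,y\in U$ with $x\in g(\{y\})\subseteq\CLOS(U)$, and this is a witness.

Finally, if $|\cX|<\beth_\omega$, then (i) applies to every class over $\cX$ that satisfies the three conditions, and Theorem~\ref{thm:known}(i) gives the converse. If $|\cX|\ge\beth_\omega$, the marker class is a counterexample by Theorem~\ref{thm:known}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:star}]
The two equivalences follow from Theorems~\ref{thm:threshold} and~\ref{thm:known}(ii). Under GCH, $\aleph_\omega$ is a strong limit. By Easton's theorem \cite[Chapter~15]{Jech}, it is also consistent that $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_1}=\aleph_{\omega+1}$, and then it is not. The continuum hypothesis holds in both cases.
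\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

In this section, we prove the sample complexity bounds. Part (i) rests on the following proposition, proved in Appendix~\ref{app:upper}. Part (ii) is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:rate}
Under the assumptions of Theorem~\ref{thm:rate}(i), put $s=\max\{k,d+1\}$. If $n\ge100s$ and $(d+1)^2\le t\le n/4$, there is a deterministic proper rule $\cA$ on samples of size $n$ that omits at most $t$ observations of each realizable sample and satisfies
\[
 \Pr[y\in\cA(S)]=O\big(d\,t^{-1/2}+d\,e^{-\Omega(n/s)}\big)\qquad\text{for all $\ell$, $\cD$, and $y\notin\ell$.}
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
Let $C$ be a sufficiently large absolute constant, and suppose that
\begin{equation}\label{eq:conditions}
 \frac{Cd^2}{(\eps\delta)^2}\le t\le\frac{\eps n}4\qquad\text{and}\qquad n\ge Ck\log\frac{2d}{\eps\delta}.
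\end{equation}
Then $n\ge4Cd^2/(\eps^3\delta^2)$. Hence $n\ge Cs\log(2d/(\eps\delta))$, and $n$ meets the requirement of Lemma~\ref{lem:pac}. Proposition~\ref{prop:rate} applies and its bound is at most $\eps\delta/4$, so the rule succeeds at $(n,\eps,\delta)$.

For given $\eps,\delta$, use $t(n)=\max\{Cd^2/(\eps\delta)^2,\sqrt n\}$, with arbitrary outputs at sizes where the proposition does not apply. Then \eqref{eq:conditions} holds for all $n$ above the first claimed bound. For a learner independent of $\eps,\delta$, use $t(n)=(dn)^{2/3}$. Then \eqref{eq:conditions} holds for all $n$ above the second bound. In both cases $t(n)\to\infty$ and $t(n)/n\to0$, so the learner is PAC.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:upper}

We use the standard consequence of Stirling's formula (see \cite[Appendix~C.2]{BMM26})
\begin{equation}\label{eq:binomial}
 \Pr[\Bin(m,p)=v]\le\sqrt{\frac1v+\frac1{m-v}}\qquad(0<v<m).
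\end{equation}
Write $p_x=\cD_+(\{x\})$. For a realizable sample $S$, let $\nu=\max_xN_x(S)$ and $\Delta=n-|\supp(S)|$.

If $\nu>n-t$, output the closure of the most frequent point. This omits fewer than $t$ observations and has no false positives. We divide the remaining samples into three families and apply Lemma~\ref{lem:table} to an encoding of each. In all three, the message determines $\cH_S$ and we take $V_{\mu(S)}=\cH_S$, so nothing is omitted. Since $r\le3d$, it suffices to bound each guessing probability by $O(t^{-1/2}+e^{-\Omega(n/s)})$. In each step, $z$ denotes an arbitrary guessing function.

\paragraph{Step 1 (A frequent point: $n/20<\nu\le n-t$).}
Let $x$ be the least point of multiplicity $\nu$. The message is $(x,\CLOS(S))$. The index is $n-\nu$, which lies in the set $J$ of integers in $[t,19n/20)$.

Fix $x$ with $0<p_x<1$; other points contribute probability zero. For $v\in J$, put
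\[
 w_v=\Pr[\Bin(n,1-p_x)=v]=\frac{np_x}{n-v}\Pr[\Bin(n-1,1-p_x)=v].
\]
Since $n/(n-v)\le20$ and $n-1-v\ge n/40\ge t/10$, this identity and \eqref{eq:binomial} give
\begin{equation}\label{eq:weights}
 \sum_{v\in J}w_v\le20p_x,\qquad\max_{v\in J}w_v=O(p_x/\sqrt t).
\end{equation}

Let $\xi_1,\xi_2,\dots$ be independent draws from $\cD_+$ conditioned to differ from $x$, and put $C_v=\CLOS(\{x,\xi_1,\dots,\xi_v\})$. The probability of a correct guess with this $x$ is at most
\[
 \E\sum_{v\in J}w_v\1\{z(x,C_v)=v\}.
\]
Split $J$ into maximal intervals on which $C_v$ is constant. Each contributes at most one nonzero term. Fix a maximizer of the unimodal sequence $(w_v)_{v\in J}$. On every interval not containing it, the largest weight is attained at the endpoint facing it, and there $C_v$ changes. The sum is therefore at most
\[
 \max_{v\in J}w_v+\sum_{v:\,v-1,v\in J}(w_{v-1}+w_v)\1\{C_{v-1}\ne C_v\}.
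\]
By Lemma~\ref{lem:span}, at most $d+1$ of the draws $\xi_1,\dots,\xi_v$ change $C_v$ when deleted individually. Exchangeability gives $\Pr[C_{v-1}\ne C_v]\le(d+1)/v\le t^{-1/2}$. By \eqref{eq:weights}, the expectation is $O(p_x/\sqrt t)$. Summing over $x$ gives $O(t^{-1/2})$.

\paragraph{Step 2 (Many repetitions: $\nu\le n/20$ and $\Delta>n/10$).}
The message is $U=\supp(S)$, and the index is $S$ itself. A sample with support $U$ and multiplicities $N_x$ has probability
\[
 n!\prod_{x\in U}\frac{p_x^{N_x}}{N_x!}
 =n!\Big(\prod_{x\in U}p_x\Big)\int_{[0,1]^U}\prod_{x\in U}\frac{(p_x\theta_x)^{N_x-1}}{(N_x-1)!}\,d\theta.
\]
Given the support $U$, the vector $(N_x-1)_{x\in U}$ is thus a mixture of multinomial vectors with $\Delta$ trials. For a sample in the present family, each entry is less than $\Delta/2$. Adding entries one at a time, we find a set of coordinates whose sum lies in $[\Delta/4,3\Delta/4]$. Under each multinomial law, the sum over these coordinates is binomial. By \eqref{eq:binomial}, the sample has conditional probability $O(\Delta^{-1/2})=O(t^{-1/2})$ given $U$. Averaging over $U$ bounds the guessing probability.

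\paragraph{Step 3 (Few repetitions: $\nu\le n/20$ and $\Delta\le n/10$).}
Fix a coloring $c$ of $\cX^{s+1}$ from Lemma~\ref{lem:shift}. Choose $q=\lfloor n/(3s+2)\rfloor\ge n/(5s)$ disjoint nonadjacent intervals of $3s+1$ positions, called \emph{blocks}. Let $Z_j$ be the color of the middle $s+1$ entries of block $j$, and let $Z=(Z_1,\dots,Z_q)$. The message is $(\CLOS(S),\max_jZ_j)$, and the index is $Z$.

Exactly $\Delta$ positions $i$ have $x_i=x_{i+1}$, and a block with $Z_j=0$ accounts for at least $s$ of them. So at most $n/(10s)\le q/2$ entries of $Z$ vanish.

From now on, condition on the order statistics outside the blocks. Each block then comes from $3s+1$ independent uniform variables on an interval. For block $j$, let $\xi_j$ be the observation given by the last variable drawn, and let $R_j$ be the multiset of the other $3s$ observations. Let $R$ be the whole sample with $\xi_1,\dots,\xi_q$ deleted. Given $S$, the position of $\xi_j$ is uniform within its block. Some set of at most $d+1$ positions carries a spanning set of $S$, so
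\begin{equation}\label{eq:stable}
 \Pr[\CLOS(R)=\CLOS(S)\mid S]\ge1-\frac{d+1}{3s+1}\ge\frac23.
\end{equation}

\paragraph{Step 4 (Uncertainty in one block).}
Let $\pi_j$ be the law of $Z_j$ given $R_j$. Put $\lambda=10/9$ and
\[
 Y_j=\max\Big\{\pi_j(0),\ \lambda\max_{a\ne0}\pi_j(a)\Big\}.
\]
We claim that $\E Y_j\le1$. Let $Z_j'$ be the color obtained when $\xi_j$ is replaced by an independent copy. The pair $(Z_j,Z'_j)$ can be generated by sorting $3s+2$ draws as $y_1\le\dots\le y_{3s+2}$, choosing two distinct positions uniformly, and deleting the first to get $Z_j$ and the second to get $Z'_j$.

After any deletion, the middle entries come from $y_{s+1},\dots,y_{2s+2}$. If these are all equal, then $Z_j=0$. Suppose they are not. Deleting one of the first $s+1$ positions gives the color $c(y_{s+2},\dots,y_{2s+2})$, and deleting one of the last $s+1$ gives $c(y_{s+1},\dots,y_{2s+1})$. These differ by \eqref{eq:shift}. One deletion of each kind is chosen with probability $2(s+1)^2/((3s+2)(3s+1))\ge2/9$. Hence
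\[
 \Pr[Z_j\ne Z'_j]\ge\tfrac29\Pr[Z_j\ne0].
\]
Since $\max_a\pi_j(a)\le\frac12(1+\sum_a\pi_j(a)^2)$, we have
\[
 Y_j\le\max_a\pi_j(a)+\tfrac19\big(1-\pi_j(0)\big)
 \le1-\tfrac12\Big(1-\sum_a\pi_j(a)^2\Big)+\tfrac19\big(1-\pi_j(0)\big).
\]
Taking expectations gives $\E Y_j\le1-\frac12\Pr[Z_j\ne Z'_j]+\frac19\Pr[Z_j\ne0]\le1$.

\paragraph{Step 5 (Combining the blocks).}
By \eqref{eq:stable} and a union bound over the location of the largest color, the probability of a correct guess in Step~3 is at most
\[
 \frac32\sum_{i=1}^q\Pr\big[Z=z(\CLOS(R),Z_i)\text{ and $Z$ has at least $q/2$ nonzero entries}\big].
\]
Fix $i$ and condition on $R_1,\dots,R_q$ and $\xi_i$. The guess is now a fixed vector $\zeta$, and the $Z_j$ with $j\ne i$ are independent with laws $\pi_j$. The event is impossible unless $\zeta$ has at least $q/2$ nonzero entries. In that case its probability is at most
\[
 \prod_{j\ne i}\pi_j(\zeta_j)\le\lambda^{1-q/2}\prod_{j\ne i}Y_j.
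\]
The $Y_j$ are independent and have means at most one. The guessing probability is therefore at most $\frac32q\lambda^{1-q/2}=O(e^{-\Omega(n/s)})$.\qed

\subsection{Proof of Theorem~\ref{thm:rate}(ii)}\label{app:lower}

\paragraph{Step 1 (The class).}
Let $|A|=\beth_k$ and $\cX=A\sqcup(\mathbb Q^{d+1}\setminus\{0\})$. Let $\cH$ consist of all singletons and the countably many \emph{large} hypotheses
\[
 h_\varphi=A\cup\{v\ne0:\varphi(v)=0\},
\]
where $\varphi$ is a nonzero linear functional on $\mathbb Q^{d+1}$. Singleton closures are proper.

Let $Y$ be shattered, with $|Y|\ge3$. The traces $Y$ and $Y\setminus\{y\}$ must come from large hypotheses. So $Y$ avoids $A$, is linearly independent, and lies in a hyperplane. Hence $|Y|\le d$, and $\VCdim(\cH)\le d$.

For UES, it suffices to consider finite realizable $S$ with $|S|\ge2$. Its closure is $A\cup(E\setminus\{0\})$, where $E$ is the proper subspace spanned by $S\setminus A$. Choose coordinates $v_1,\dots,v_m$ on $\mathbb Q^{d+1}/E$, and put $\varphi_j(v)=\sum_{i=1}^mv_ij^{i-1}$ for $j\ge1$. Each $h_{\varphi_j}$ contains $S$, and each $v\notin E$ lies in at most $m-1\le d$ of them. Thus the first $\lceil d/\eta\rceil$ form a UES list.

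We use two further facts. Any $d$ large hypotheses share a nonzero vector. Also, by the last construction with $E=\{0\}$, any finite set of nonzero vectors is disjoint from some large hypothesis.

\paragraph{Step 2 (The dependence on $d$, $\eps$, and $\delta$).}
Suppose that a deterministic proper learner succeeds at $(n,\eps,\delta)$. Fix distinct $a_0,a_1\in A$, and let $\cD_+$ give mass $4\eps$ to $a_1$ and the rest to $a_0$. A sample is determined by the multiplicity of $a_1$, which has law $\Bin(n,4\eps)$ and variance $\sigma^2\le4\eps n$.

Put $L=\lfloor1/(4\eps)\rfloor\ge1/(8\eps)$. Select the $Ld$ most likely samples, or all samples if there are fewer. Divide them into $L$ groups of size at most $d$. For each group, choose a nonzero vector lying in every large hypothesis that the learner outputs on that group. Take as target a large hypothesis avoiding the chosen vectors. Let $\cD$ equal $\frac12\cD_+$ plus mass $1/(2L)$ on the vector of each group. On a selected sample, a large output has error at least $1/(2L)\ge2\eps$. A singleton output misses $a_0$ or $a_1$, so it also has error at least $2\eps$. The selected samples thus have total probability at most $\delta$.

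By Chebyshev's inequality, some set of at most $4\sigma+1$ samples has probability at least $3/4$. Therefore
\[
 \delta\ge\frac34\min\Big\{1,\frac{Ld}{4\sigma+1}\Big\}.
\]
As $\delta\le1/8$, this gives $4\sigma+1\ge3Ld/(4\delta)$, and so $\sigma\ge Ld/(8\delta)\ge d/(64\eps\delta)$. Hence $n\ge\sigma^2/(4\eps)\ge d^2/(2^{14}\eps^3\delta^2)$.

\paragraph{Step 3 (The dependence on $k$).}
Here we follow the argument of \cite{BMM26} for the marker class. Suppose that $1\le n\le k$. Color each member of $[A]^n$ by the learner's output if it is large, and by one extra color otherwise. Since $|A|>\beth_{n-1}$, the Erd\H os--Rado theorem gives a homogeneous set $F$ of size $4n^2$. A sample from $\Unif(F)$ has distinct points with probability at least $3/4$.

If the outputs on $[F]^n$ are singletons, take $\cD=\Unif(F)$ and any large target. If they all equal $h_\varphi$, choose a nonzero vector in $h_\varphi$ and a large target avoiding it. Give that vector mass $1/2$ and spread the rest uniformly over $F$. In both cases, the error is at least $1/2$ with probability at least $3/4$. So the learner does not succeed at $(n,\eps,\delta)$, and $m^*_\cH(\eps,\delta)\ge k+1$.\qed

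\end{document}
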